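\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{example}[theorem]{Example}
\DeclareMathOperator{\Sol}{Sol}
\DeclareMathOperator{\TCP}{TCP}
\DeclareMathOperator{\CP}{CP}
\DeclareMathOperator{\sgn}{sgn}
\newcommand{\A}{\mathcal A}
\newcommand{\B}{\mathcal B}
\newcommand{\T}{\mathcal T}
\newcommand{\R}{\mathbb R}
\newcommand{\C}{\mathbb C}
\newcommand{\Ba}{\mathbb B}

\title{Stable solutions of index zero and the lower semicontinuity\\ of the solution map of tensor complementarity problems}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

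\begin{abstract}
We show that the topological index does not govern the lower semicontinuity of the solution map of tensor complementarity problems, even under strict complementarity. In every order $m\ge3$ and dimension $n\ge5$ there is a problem whose only solution is positive and has index zero, while all nearby problems are solvable and the generic ones have at least $2(m-2)$ solutions. The source of these problems is a polynomial map of $\R^4$ with an isolated zero of index zero that no $C^2$-small perturbation can remove. This map answers negatively a question of Coffman and Lebl on smooth homotopies. For symmetric tensors, we construct a cubic form in five variables whose critical point is topologically removable but survives every $C^3$-small perturbation. It gives a negative answer to Teissier's problem on deformations without critical points.
\end{abstract}

\section{Introduction}

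Tensor complementarity problems \cite{SQ} extend linear complementarity problems to homogeneous polynomial maps, and they model the equilibria of multi-player games \cite{HQ}. Gowda \cite{G16} developed a degree theory for them. Hieu \cite{Hieu} studied how the solution set depends on the data. He related the upper semicontinuity of the solution map to the R$_0$ property. For the lower semicontinuity he found a necessary condition: the solution set must be finite. This leaves the question of which isolated solutions survive all small changes of the data.

The standard sufficient condition is a nonzero topological index \cite{FP,G93,Ha}. It is natural to ask whether this condition is necessary. Where strict complementarity fails, the problem is nonsmooth, and Howe's Q-matrices of degree zero \cite{Howe} show that the index can miss solutions. Near a strictly complementary solution, however, the problem is a square system of smooth equations. The question then becomes a basic one: \emph{can an isolated zero of index zero always be removed by a small smooth perturbation?}

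By Hopf's theorem, the zero can be removed by a uniformly small perturbation. Simon and Titus \cite{ST} and Anker \cite{An} studied its removal with control of derivatives. Coffman and Lebl \cite{CL} constructed continuous and semi-algebraic homotopies that remove it, and asked whether a smooth homotopy exists when the map is smooth. The counterpart for gradients is Teissier's problem: does a real analytic function with a topologically inessential isolated critical point have a deformation without critical points? Gusein-Zade \cite{GZ} proved that it does in two variables. To our knowledge, both questions have remained open in general.

We answer all three questions negatively. First, we prove that, for $d\ge3$, the zero of
\[
(z,w)\longmapsto\big(zw+\bar z^{\,d}+\bar w^{\,d},\ z\bar w\big),\qquad (z,w)\in\C^2=\R^4,
\]
has index zero, yet splits into at least $2(d-1)$ zeros under every $C^2$-small perturbation whose zeros are regular. There is also a quadratic example. Both the number $2(d-1)$ and the order of differentiability are optimal. Second, we deduce that the solution map of tensor complementarity problems can be continuous at a problem whose unique solution is positive and has index zero. Third, we treat symmetric tensors, whose solutions are stationary points of a polynomial program. Here even the full topology of the level sets fails to detect stability.

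Both constructions start from a classical object: the union of two planes meeting at a point, which is a rigid singularity, and the cone over the Segre cubic. In each case a nontrivial perturbation of lower order is forced to have a simple form along the cone at some small scale. We prescribe an incompatible form at scale one, and zeros appear between the two scales.

Section 2 collects the definitions and two auxiliary results. Section 3 constructs stable zeros of index zero, and Section 4 applies them to the solution map. Section 5 deals with critical points and symmetric tensors.

\section{Preliminaries}

We fix the notation and record what the index does determine. The closed ball of radius $r$ about the origin is $\Ba_r$, and $e$ is the vector of ones. The $C^r$ norm of a map is the largest supremum norm of its derivatives of orders $0,\dots,r$.

\subsection{Tensor complementarity problems}

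For $F:\R^n\to\R^n$, the problem $\CP(F)$ asks for a vector $x$ with
\[
x\ge0,\qquad F(x)\ge0,\qquad \langle x,F(x)\rangle=0 .
\]
Let $\R^{[m,n]}$ be the space of real tensors $\A=(a_{i_1\cdots i_m})$ of order $m$ and dimension $n$. Put
\[
(\A x^{m-1})_i=\sum_{i_2,\dots,i_m}a_{ii_2\cdots i_m}x_{i_2}\cdots x_{i_m},\qquad \A x^m=\langle x,\A x^{m-1}\rangle .
\]
Every homogeneous polynomial map of degree $m-1$ has the form $\A x^{m-1}$. For $F(x)=\A x^{m-1}+a$, we write $\TCP(\A,a)$ for the problem and $\Sol(\A,a)$ for its solution set. The tensor is R$_0$ if $\Sol(\A,0)=\{0\}$.

The map $\Sol$ is \emph{lower semicontinuous} at $(\A,a)$ if each open set meeting $\Sol(\A,a)$ meets $\Sol(\B,b)$ for all $(\B,b)$ near $(\A,a)$. It is \emph{upper semicontinuous} there if each open set containing $\Sol(\A,a)$ contains $\Sol(\B,b)$ for all $(\B,b)$ near $(\A,a)$. It is \emph{continuous} if it has both properties.

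\begin{remark}\label{usc}
If $\A$ is R$_0$ and $\Sol(\A,a)\neq\emptyset$, then $\Sol$ is upper semicontinuous at $(\A,a)$ \cite[Section 5]{Hieu}.
\end{remark}

\subsection{Index and stability}

Let $\bar x$ be an isolated zero of a smooth map $\Phi$ from an open subset of $\R^k$ to $\R^k$. Its \emph{index} is the Brouwer degree of $\Phi$ on a small ball about $\bar x$. Its \emph{corank} is $\dim\ker D\Phi(\bar x)$, and a zero of corank $0$ is \emph{regular}. We call $\bar x$ \emph{$C^r$-stable} if, for every small closed ball $U$ about $\bar x$, every map sufficiently close to $\Phi$ in $C^r(U)$ has a zero in $U$.

\begin{remark}\label{strict}
A solution $\bar x$ of $\CP(F)$ is \emph{strictly complementary} if $\bar x+F(\bar x)>0$. Let $\alpha=\{i:\bar x_i>0\}$. Near such a point, and for every map $F'$ uniformly close to $F$, the problem $\CP(F')$ is the equation $F'_\alpha(x_\alpha,0)=0$. We define the index, corank and stability of $\bar x$ through this equation. If $\Sol(\A,a)$ consists of $C^r$-stable solutions, for some $r$, then $\Sol$ is lower semicontinuous at $(\A,a)$.
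\end{remark}

\begin{remark}\label{elim}
Let $\Phi(u,v)=(\Phi_1,\Phi_2)$ have an isolated zero at which $D_v\Phi_2$ is invertible. For $\Psi$ close to $\Phi$ in $C^2$, the equation $\Psi_2=0$ has a unique local solution $v=v_\Psi(u)$. The reduced map $\gamma_\Psi(u)=\Psi_1(u,v_\Psi(u))$ tends to $\gamma_\Phi$ in $C^2$ as $\Psi\to\Phi$. The local zeros of $\Psi$ and $\gamma_\Psi$ correspond, and at these zeros
\[
\det D\Psi=\det D_v\Psi_2\cdot\det D\gamma_\Psi .
\]
Thus regular zeros correspond, the indices of $\Phi$ and $\gamma_\Phi$ agree up to sign, and $C^2$-stability passes from $\gamma_\Phi$ to $\Phi$.
\end{remark}

The next statement is essentially known; compare \cite{An,ST}. We include a proof because it shows where our examples must be sought.

\begin{proposition}\label{C1}
An isolated zero of a smooth map is $C^1$-stable if and only if its index is nonzero. A zero of index zero and corank one is removed by adding a suitable arbitrarily small constant vector.
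\end{proposition}

\begin{proof}
A nonzero index gives stability by the homotopy invariance of the degree. Suppose the index is zero. After a smooth change of coordinates in the source and a linear one in the target, the zero is the origin and $\Phi(u,v)=(g(u,v),v)$, where $\gamma=g(\cdot,0)$ has index zero and $D\gamma(0)=0$. If $u$ is one-dimensional, then $\gamma$ does not change sign, and the last assertion follows.

In general, fix a small $\rho>0$. Hopf's theorem gives a smooth map $\tilde\gamma$ without zeros that equals $\gamma$ for $\|u\|\ge\rho$. Choose a smooth function $\lambda$ with values in $[\eta,1]$, equal to $\eta>0$ on $\Ba_\rho$ and to $1$ outside $\Ba_{2\rho}$, with $\|D\lambda\|\le2/\rho$. On $\Ba_{2\rho}$ we have $\gamma=O(\rho^2)$ and $D\gamma=O(\rho)$. Hence $\|\lambda\tilde\gamma-\gamma\|_{C^1}=O(\rho)$ once $\eta$ is small enough. Adding $\lambda\tilde\gamma-\gamma$ to $g$ removes the zero.
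\end{proof}

Both constructions use the following choice of scale.

\begin{lemma}\label{scale}
Let $h^k:\Ba_3\to\R^p$ be $C^2$ maps with $\varepsilon_k=\|h^k\|_{C^2}\to0$ and $(h^k(0),Dh^k(0))\neq(0,0)$. Put $\tau_k=\sqrt{\varepsilon_k}$. After passing to a subsequence, there are positive numbers $r_k\to0$ with the following properties.
\begin{description}
\item[\rm(a)] If $r_k\le\rho\le1$ and $\|x\|\le3\rho$, then $\|h^k(x)\|\le9\tau_k\rho^2$ and $\|Dh^k(x)\|\le4\tau_k\rho$.
\item[\rm(b)] The maps $x\mapsto h^k(r_kx)/(\tau_kr_k^2)$ converge in $C^2$ on compact sets to a nonzero affine map.
\end{description}
\end{lemma}

\begin{proof}
Assume $\varepsilon_k\le1$, and define $r_k$ by
\[
\|h^k(0)\|\,r_k^{-2}+\|Dh^k(0)\|\,r_k^{-1}=\tau_k .
\]
Then $1\le\tau_k(r_k^{-2}+r_k^{-1})$, so $r_k\to0$. For $\rho\ge r_k$ we have $\|h^k(0)\|\le\tau_k\rho^2$ and $\|Dh^k(0)\|\le\tau_k\rho$. Since $\varepsilon_k\le\tau_k$, Taylor's formula gives (a). For the maps in (b), the norms of the value and of the derivative at $0$ add up to $1$, and the second derivative is bounded by $\varepsilon_k/\tau_k\to0$. This gives (b).
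\end{proof}

\section{Stable zeros of index zero}

In this section we show that Proposition \ref{C1} fails for $C^2$ perturbations. Identify $\R^4$ with $\C^2$. For an integer $d\ge2$ and $\delta>0$, put
\[
H(z,w)=(zw,\ z\bar w),\qquad G_{d,\delta}(z,w)=\big(zw+\delta(\bar z^{\,d}+\bar w^{\,d}),\ z\bar w\big).
\]
The zero set of $H$ is the union of the planes $z=0$ and $w=0$. Both maps are unchanged by the operation
\begin{equation}\label{swap}
(f_1,f_2)(z,w)\ \longmapsto\ \big(f_1(w,z),\ \overline{f_2(w,z)}\big).
\end{equation}

\begin{proposition}\label{index}
The origin is the only zero of $G_{d,\delta}$, and its index is zero.
\end{proposition}

\begin{proof}
The second component vanishes only if $z=0$ or $w=0$. The first then forces $z=w=0$. Exchanging $z$ and $w$ preserves the orientation of $\R^4$, while conjugating one component reverses it. By invariance under \eqref{swap}, the index equals its own negative.
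\end{proof}

\begin{theorem}\label{main}
Let $d\ge3$ and $\delta>0$, or let $d=2$ and $\delta>0$ be sufficiently small. Let $U$ be a sufficiently small closed ball about the origin. If $f$ is sufficiently close to $G_{d,\delta}$ in $C^2(U)$ and has no nonregular zero in $U$, then $f$ has at least $2(d-1)$ zeros in $U$. In particular, the zero of $G_{d,\delta}$ is $C^2$-stable.
\end{theorem}

\begin{proof}
We have $\rho^{-2}G_{d,\delta}(\rho x)=G_{d,\delta\rho^{d-2}}(x)$. So it suffices to prove the assertion for fixed $d$, for $U=\Ba_4$ and for all small $\delta$. Suppose it fails along a sequence $\delta_k\to0$. Then each $G_{d,\delta_k}$ is a $C^2$ limit of maps $f$ with fewer than $2(d-1)$ zeros, all regular.

\emph{Step 1: choice of the origin.} Let $\partial_z,\partial_w$ be the Wirtinger derivatives. For $f=G_{d,\delta}$, the map $(\partial_wf_1,\partial_zf_1)$ is the identity of $\C^2$. By Brouwer's theorem, for nearby $f$ this map has a zero $v$, with $v\to0$ as $f\to G_{d,\delta}$. The zeros of $f$ also tend to the origin. Replacing $f$ by $f(v+\cdot)$, we obtain maps $f^k$ on $\Ba_3$ such that
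\begin{equation}\label{norm}
\|f^k-G_{d,\delta_k}\|_{C^2}\le\delta_k/10,\qquad \partial_zf^k_1(0)=\partial_wf^k_1(0)=0 .
\end{equation}
Each $f^k$ has fewer than $2(d-1)$ zeros, all regular. By Proposition \ref{index}, the signs of $\det Df^k$ at these zeros add up to $0$.

Put $h^k=f^k-H$. Then $\|h^k\|_{C^2}\to0$. Also $(h^k(0),Dh^k(0))\ne(0,0)$, since otherwise the origin would be a nonregular zero. Lemma \ref{scale} gives numbers $\tau_k,r_k$ and a nonzero real affine limit map $P=(P_1,P_2)$. At least one of $P(\cdot,0)$ and $P(0,\cdot)$ is nonzero. Applying \eqref{swap} if necessary, we assume that $P(\cdot,0)\neq0$. From now on $k$ is large.

\emph{Step 2: reduction to a plane.} For $r_k\le|z|\le1$, the equation $f^k_2(z,w)=0$ reads
\begin{equation}\label{fix}
w=-\,\overline{h^k_2(z,w)}\,/\,\bar z .
\end{equation}
By Lemma \ref{scale}(a) with $\rho=|z|$, the right-hand side is a contraction of the disc $|w|\le|z|$ into its interior. Its fixed point $w_k(z)$ is a $C^2$ function of $z$. Define
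\begin{equation}\label{psi}
\psi_k(z)=\bar z\,f^k_1(z,w_k(z))=\bar z\,h^k_1(z,w_k(z))-z\,\overline{h^k_2(z,w_k(z))}.
\end{equation}
Every zero of $\psi_k$ gives a zero of $f^k$. The derivative $D_wf^k_2$ differs from $\omega\mapsto z\bar\omega$ by at most $4\tau_k|z|$, so its determinant is negative. Multiplication by $\bar z$ preserves orientation. Hence the zeros of $\psi_k$ are regular, and at corresponding zeros
\begin{equation}\label{signs}
\sgn\det Df^k=-\sgn\det D\psi_k .
\end{equation}

\emph{Step 3: the outer circle.} For $|z|=1$, relations \eqref{norm} and \eqref{fix} give $|w_k(z)|\le\delta_k/10$. By \eqref{psi},
\[
|\psi_k(z)-\delta_k\bar z^{\,d+1}|\le\delta_k(\delta_k/10)^d+\delta_k/5<\delta_k .
\]
So the winding number of $\psi_k$ on this circle is $-(d+1)$.

\emph{Step 4: an inner circle.} Put $\tilde h^k(x)=h^k(r_kx)/(\tau_kr_k^2)$ and $\tilde w_k(z)=w_k(r_kz)/r_k$. Equation \eqref{fix} becomes
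\[
\tilde w_k=-\tau_k\,\overline{\tilde h^k_2(z,\tilde w_k)}\,/\,\bar z .
\]
Since $\tilde h^k\to P$ in $C^2$ and $\tau_k\to0$, differentiating twice shows that $\tilde w_k\to0$ in $C^2$ on the annulus $1\le|z|\le2$. On this annulus, therefore,
\begin{equation}\label{limit}
\frac{\psi_k(r_kz)}{\tau_kr_k^3}\ \longrightarrow\ p(z):=\bar zP_1(z,0)-z\,\overline{P_2(z,0)}\qquad\text{in }C^2 .
\end{equation}
By \eqref{norm}, we can write $P_1(z,0)=c_1+c_2\bar z$ and $P_2(z,0)=c_3+c_4z+c_5\bar z$, with some $c_j\ne0$. Then
\[
p(z)=c_1\bar z+c_2\bar z^2-\bar c_3z-\bar c_4z\bar z-\bar c_5z^2
\]
is not identically zero. Let $q$ be its real or imaginary part, chosen to be nonzero. It is a real polynomial of degree at most two with $q(0)=0$.

For almost every $t\in(1,2)$, the zeros of $\vartheta\mapsto q(te^{i\vartheta})$ have multiplicity at most two. Indeed, by Sard's theorem almost every circle about $0$ is transverse to the curve $\{q=0,\ \nabla q\ne0\}$. The set $\{q=0,\ \nabla q=0\}$ is empty, a point or a line. Almost every circle misses a given point. In the case of a line, $\pm q$ is the square of a linear form, and its zeros on each circle are double.

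Fix such a $t$ for which, in addition, no $\psi_k$ vanishes on the circle $|z|=tr_k$. This excludes only countably many values. A nonzero trigonometric polynomial of degree at most two has at most four zeros per period, counted with multiplicity. By \eqref{limit} and Rolle's theorem, the corresponding real or imaginary part of $\psi_k$ has at most four zeros on $|z|=tr_k$ for large $k$. A loop in $\C\setminus\{0\}$ with winding number $\nu$ meets each coordinate axis at least $2|\nu|$ times. So the winding number $\nu_k$ of $\psi_k$ on this circle satisfies $|\nu_k|\le2$.

\emph{Step 5: counting.} The signs of $\det D\psi_k$ at the zeros in $tr_k<|z|<1$ add up to $-(d+1)-\nu_k\le-(d-1)$. By \eqref{signs}, the map $f^k$ has at least $d-1$ zeros with positive Jacobian determinant. By Step 1, it has equally many with negative determinant. This gives at least $2(d-1)$ zeros, a contradiction.
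\end{proof}

\begin{remark}\label{sharp}
The number $2(d-1)$ is optimal. For small $\eta>0$, consider
\[
G_{d,\delta}(z,w)+\big(\eta(\bar z+\bar w),\,-c\big).
\]
When $c=0$, its zeros are the origin and the $2(d-1)$ regular zeros $(\zeta,0)$ and $(0,\zeta)$ with $\delta\bar\zeta^{\,d-1}=-\eta$. Near the origin, the first equation gives $w=-z+O(|z|^2)$, hence $\operatorname{Re}(z\bar w)\le0$. So for sufficiently small $c>0$, exactly the $2(d-1)$ regular zeros remain in $U$.
\end{remark}

\begin{remark}\label{half}
For $d=2$, the restriction on $\delta$ is needed. If $z\bar w=c>0$ and $z=re^{i\vartheta}$, then
\[
zw+\delta(\bar z^2+\bar w^2)=ce^{2i\vartheta}+\delta\,(r^2+c^2r^{-2})\,e^{-2i\vartheta}.
\]
The modulus of this number is at least $(2\delta-1)c$. Thus $G_{2,\delta}-(0,c)$ has no zero when $\delta>1/2$.
\end{remark}

We can now answer the question of Coffman and Lebl \cite{CL}.

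\begin{corollary}
For every $k\ge4$ there is a polynomial map $\Phi:\R^k\to\R^k$, with a unique zero and index zero, that has the following property. If $\Psi(x,t)$ is a $C^2$ homotopy with $\Psi(\cdot,0)=\Phi$, then $\Psi(\cdot,t)$ vanishes in any given neighborhood of that zero for all small $t$.
\end{corollary}

\begin{proof}
Take $\Phi(u,v)=(G_{3,1}(u),v)$ on $\R^4\times\R^{k-4}$. As $t\to0$, the map $\Psi(\cdot,t)$ tends to $\Phi$ in $C^2$ on compact sets. Apply Theorem \ref{main} and Remark \ref{elim}.
\end{proof}

\section{Lower semicontinuity of the solution map}

We now realize the zero of Section 3 as the entire solution set of a tensor complementarity problem.

\begin{theorem}\label{tcp}
For all $m\ge3$ and $n\ge5$ there is an R$_0$-tensor $\A\in\R^{[m,n]}$ with the following properties.
\begin{description}
\item[\rm(a)] $\Sol(\A,-e)=\{e\}$. This solution is strictly complementary and has index zero.
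\item[\rm(b)] The map $\Sol$ is continuous at $(\A,-e)$.
\item[\rm(c)] For almost all $(\B,b)$ near $(\A,-e)$, the problem $\TCP(\B,b)$ has at least $2(m-2)$ solutions.
\end{description}
\end{theorem}

\begin{proof}
Let $G=G_{m-1,\delta}$ be as in Theorem \ref{main}. Identify $V=e^\perp$ isometrically with $\R^4\times\R^{n-5}$, and write its elements as $u=(u',u'')$. If $t=\langle e,x\rangle/n$ is nonzero, then $x=t(e+u)$ for a unique $u\in V$. Define
\begin{equation}\label{tensor}
\A x^{m-1}=t^{m-1}\Big[\big(G(u'),u''\big)+\big(1-4\|u\|^2\big)e\Big].
\end{equation}
The bracket has degree at most $m-1$ in $u$, and $tu=x-te$ is linear in $x$. So \eqref{tensor} is a homogeneous polynomial map of degree $m-1$.

Let $x\neq0$ solve $\TCP(\A,-\mu e)$, where $\mu\in\{0,1\}$. Then $t>0$. Summing the coordinates of $\A x^{m-1}\ge\mu e$ gives $\|u\|\le1/2$. Hence $x>0$, and complementarity gives $\A x^{m-1}=\mu e$. The component of this equation in $V$ forces $u=0$, and the component along $e$ gives $t^{m-1}=\mu$. This is impossible for $\mu=0$, so $\A$ is R$_0$. For $\mu=1$ it gives $x=e$, which is a solution, while $x=0$ is not.

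Near $e$, and after dividing the component in $V$ by $t^{m-1}$, the problem is the system
\[
G(u')=0,\qquad u''=0,\qquad t^{m-1}(1-4\|u\|^2)-1=0 .
\]
The last two equations are regular in $(u'',t)$, and eliminating these variables leaves $G$. By Remark \ref{elim}, Proposition \ref{index} and Theorem \ref{main}, the solution has index zero and is $C^2$-stable. This proves (a). Remarks \ref{usc} and \ref{strict} give (b).

By the theorems of Sard and Fubini, all zeros of $\B x^{m-1}+b$ are regular for almost every $(\B,b)$. For such a pair near $(\A,-e)$, the reduced map is $C^2$-close to $G$ and has only regular zeros. Theorem \ref{main} gives (c).
\end{proof}

\begin{remark}
For $m=3$, formula \eqref{tensor} defines a half-line of R$_0$-tensors $\A_\delta$, $\delta>0$. The problems $\TCP(\A_\delta,-e)$ have the same unique solution, with the same index and the same Jacobian matrix. The map $\Sol$ is lower semicontinuous at $(\A_\delta,-e)$ for small $\delta$. It is not for $\delta>1/2$: by Remark \ref{half}, replacing $G$ with $G-(0,c)$ in \eqref{tensor} gives an unsolvable problem for every $c>0$.
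\end{remark}

\begin{example}
The same phenomenon occurs in finite games. Take three players with five pure strategies each. Let $x,y,z\in\R^4$ be affine coordinates on their strategy simplices, centered at the barycenters. The four payoff differences of each player can be arbitrary bi-affine functions of the opponents' strategies. Choose them to be
\[
y-z,\qquad z-x,\qquad \beta(x,y),
\]
where $\beta$ is bilinear, $\beta(x,x)=G_{2,\delta}(x)$, and $\delta$ is small. The completely mixed equilibria are the common zeros in the interiors of the simplices. Eliminating $y$ and $z$ leaves $G_{2,\delta}$. Thus the uniform profile is an isolated equilibrium at which the indifference equations have index zero, and it persists under every small change of the payoffs.
\end{example}

\section{Stable critical points and symmetric tensors}

If $\A$ is symmetric, then $\Sol(\A,a)$ is the set of stationary points for the minimization of
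\[
\theta(x)=\tfrac1m\A x^m+\langle a,x\rangle
\]
on $\R^n_+$. A stationary point of index zero may be stable because the sublevel sets change their topology there. We construct one for which no such explanation is available.

\subsection{A cubic form in five variables}

Let $V=e^\perp\subset\R^6$, let $S$ be its unit sphere, and let $f_0(x)=\frac13\sum x_i^3$ on $V$. Gradients are taken in $V$. Consider the family of triples
\[
\T=\{124,\ 125,\ 135,\ 136,\ 146,\ 156,\ 236,\ 256,\ 345,\ 456\}.
\]
It contains exactly one triple from each complementary pair. Let $s_I$ be the vector with entries $-1$ on $I$ and $1$ elsewhere. The vectors $\pm s_I$, $I\in\T$, form the set $\Sigma=\{\pm1\}^6\cap V$, which spans $V$.

Give the triples $124$, $236$, $345$ the weight $\lambda_I=3$, and the other seven the weight $\lambda_I=1$. The total weight is $16$, and the triples containing any given index have total weight $8$. Hence
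\begin{equation}\label{balance}
\sum_{I\in\T}\lambda_Is_I=0 .
\end{equation}
Define
\[
g(x)=-\sum_{I\in\T}\langle s_I,x\rangle\Big(\langle s_I,x\rangle^2-\tfrac23\|x\|^2\Big),\qquad f_\delta=f_0+\delta g .
\]
For distinct $I,J\in\T$ we have $\langle s_I,s_J\rangle=\pm2$. Therefore
\begin{equation}\label{gsign}
g(s_I)=-192,\qquad g(-s_I)=192\qquad(I\in\T).
\end{equation}

\begin{proposition}\label{trivial}
For small $\delta>0$, the following statements hold.
\begin{description}
\item[\rm(a)] Zero is a regular value of $f_\delta|_S$, so the origin is the only critical point of $f_\delta$.
\item[\rm(b)] The set $\{x\in S:f_\delta(x)\le0\}$ is smoothly isotopic to a hemisphere.
\item[\rm(c)] There are smooth functions on $V$ without critical points that are arbitrarily $C^2$-close to $f_\delta$ and equal to it outside an arbitrarily small ball.
\end{description}
\end{proposition}

\begin{proof}
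(a) At a critical point of $f_0|_S$, all coordinates satisfy one equation $x_i^2=\alpha x_i+\beta$. So they take exactly two values $x_-<0<x_+$. For each nonempty proper subset $I$ of $\{1,\dots,6\}$ there is one such point $p_I$, with the value $x_-$ on $I$. Its tangent space is given by $\sum_{i\in I}\xi_i=\sum_{i\notin I}\xi_i=0$, and its Hessian is
\[
(x_+-x_-)\Big(\sum_{i\notin I}\xi_i^2-\sum_{i\in I}\xi_i^2\Big).
\]
Thus $p_I$ is nondegenerate, of Morse index $|I|-1$. With $j=|I|$, we have $3f_0(p_I)=(2j-6)/\sqrt{6j(6-j)}$. For $j=3$ we have $p_I=s_I/\sqrt6$.

Choose a smooth function $\tilde g$ on $S$ that equals the constant $g(p_I)$ near each $p_I$. Put $g_\sigma=(1-\sigma)g+\sigma\tilde g$ for $0\le\sigma\le1$. For small $\delta$, the critical points of $f_0+\delta g_\sigma$ on $S$ lie within $O(\delta)$ of the points $p_I$. The critical values are $f_0(p_I)+\delta g(p_I)+O(\delta^2)$, uniformly in $\sigma$, and they are nonzero by \eqref{gsign}. Taking $\sigma=0$ and using Euler's identity gives (a).

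(b) By the previous paragraph, the set in (b) is isotopic to $N=\{f_0+\delta\tilde g\le0\}$. For small $\delta$, the function $f_0+\delta\tilde g$ has the same critical points on $S$ as $f_0$, and it decreases along the negative gradient flow of $f_0|_S$. Hence $N$ has one handle of index $|I|-1$ for each set $I$ with $|I|\in\{1,2\}$ or $I\in\T$.

The flow has the form $\dot x_i=-x_i^2+\alpha(x)x_i+\beta(x)$, so it preserves equalities and inequalities between coordinates. If $x_i>x_j>x_l$, then
\[
\frac{d}{dt}\log\frac{x_i-x_j}{x_j-x_l}=-(x_i-x_l).
\]
On $S$, the gap between the largest and smallest coordinates is bounded away from zero. So each intermediate coordinate merges with the largest as $t\to+\infty$, and with the smallest as $t\to-\infty$. The stable manifold of $p_I$ therefore consists of the points whose minimum is attained exactly on $I$. The unstable manifold of $p_J$ consists of the points whose maximum is attained exactly outside $J$.

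These two manifolds meet only if $I\subset J$. They then meet transversely, because their defining linear equations involve disjoint sets of coordinates. If $|J|=|I|+1$, the intersection is a single trajectory. So, for $|J|=|I|+1$, the attaching sphere of the handle $J$ meets the belt sphere of the handle $I$ transversely in one point if $I\subset J$, and misses it otherwise.

Now cancel the following pairs of handles, in this order \cite[Section 5]{Mil}:
\begin{gather*}
(23,236),\quad(26,256),\quad(34,345),\quad(45,456),\quad(24,124),\\
(25,125),\quad(35,135),\quad(36,136),\quad(46,146),\quad(56,156).
\end{gather*}
At each step, the pair of indices lies in no other remaining triple. So the cancellation leaves the other incidences unchanged. We are left with six $0$-handles, joined by the $1$-handles $12,13,14,15,16$. These form a tree, so $N$ is diffeomorphic to a $4$-ball. By the disc theorem \cite[Chapter 8]{Hir}, a smoothly embedded closed $4$-ball in $S$ is ambiently isotopic to a hemisphere.

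(c) There is a smooth family $\phi_\sigma$, $0\le\sigma\le1$, of functions on $S$ with regular value $0$, such that $\phi_0$ is linear and $\phi_1=f_\delta|_S$. To obtain it, use the isotopy in (b), and then interpolate linearly between two defining functions of the hemisphere. By compactness, $|\phi_\sigma|\ge c>0$ at all critical points of all $\phi_\sigma$.

In polar coordinates $x=\rho\omega$, put $\hat f(x)=\chi(\rho)\phi_{\sigma(\rho)}(\omega)$. Here $\chi'>0$, with $\chi(\rho)=\rho$ near $0$ and $\chi(\rho)=\rho^3$ for $\rho\ge1$. The function $\sigma(\rho)$ is $0$ for $\rho\le1$ and $1$ for large $\rho$, and varies so slowly that $|\rho\sigma'\,\partial_\sigma\phi_\sigma|<3c$. Then $\hat f$ is a nonzero linear function near $0$. Elsewhere, its radial derivative is nonzero wherever its spherical derivative vanishes. So $\hat f$ has no critical point, and it equals $f_\delta$ outside a ball. The functions $\varepsilon^3\hat f(x/\varepsilon)$, with $\varepsilon\to0$, prove (c).
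\end{proof}

\begin{theorem}\label{cubic}
Let $\delta>0$ be sufficiently small, and let $U$ be a closed ball about the origin of $V$. Every function sufficiently close to $f_\delta$ in $C^3(U)$ has a critical point in $U$.
\end{theorem}

\begin{proof}
By homogeneity we may take $U=\Ba_4$. Suppose that, for some sequence $\delta_k\to0$, each $f_{\delta_k}$ is a $C^3$ limit of functions without critical points.

\emph{Step 1: choice of the origin.} Let $W$ be the span of the quadratic forms $\langle s_I,x\rangle^2$, $I\in\T$. The matrix $(\langle s_I,s_J\rangle^2)$ has diagonal entries $36$ and all other entries $4$, so it is invertible. Thus $\dim W=10$, and a form in $W$ that vanishes on $\Sigma$ is zero.

The forms $q_v(x)=\sum v_ix_i^2$, $v\in V$, vanish on $\Sigma$. Evaluating at differences of coordinate vectors shows that $v\mapsto q_v$ is injective. Hence the $15$-dimensional space of quadratic forms on $V$ is $W\oplus\{q_v:v\in V\}$.

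The Hessian of $f_0$ at $v$ is $2q_v$. So, for small $\delta$, the second component of the Hessian of $f_\delta$ at $v$ is an invertible linear function of $v$. By Brouwer's theorem, a function close to $f_\delta$ has its Hessian in $W$ at some point close to $0$. After translation, we obtain functions $f_0+h_k$ without critical points on $\Ba_3$, such that
\[
\|h_k-\delta_kg\|_{C^3}\le\delta_k^2,\qquad D^2h_k(0)\in W .
\]
In particular, $\nabla h_k(0)\neq0$. Apply Lemma \ref{scale} to $\nabla h_k$. It gives numbers $\tau_k,r_k$ and a nonzero affine limit map $x\mapsto b+Lx$. Here $L$ is symmetric and $\langle Lx,x\rangle$ belongs to $W$.

\emph{Step 2: reduction to twenty rays.} Fix $s\in\Sigma$, and let $\pi_s$ be the orthogonal projection onto $E_s=V\cap s^\perp$. Write $\circ$ for the coordinatewise product. The map $u\mapsto s\circ u$ is an isometric involution of $E_s$. At $x=\rho s+u$, with $u\in E_s$, we have $x\circ x=\rho^2e+2\rho\,s\circ u+u\circ u$. So the component of $\nabla(f_0+h_k)(x)$ in $E_s$ vanishes exactly when
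\begin{equation}\label{ray}
u=-\frac1{2\rho}\,s\circ\pi_s\big(u\circ u+\nabla h_k(\rho s+u)\big).
\end{equation}
Let $k$ be large and $r_k\le\rho\le1$. By Lemma \ref{scale}(a), the right-hand side is a contraction of the ball $\|u\|\le\rho/4$. Its fixed point $u_k(\rho)$ is continuous in $\rho$ and satisfies $\|u_k(\rho)\|\le6\tau_k\rho$. The scalar product of $s$ with the gradient at this point is
\[
\psi_{k,s}(\rho)=\big\langle s,\ u_k(\rho)\circ u_k(\rho)+\nabla h_k(\rho s+u_k(\rho))\big\rangle .
\]
As there is no critical point, $\psi_{k,s}$ has constant sign on $[r_k,1]$.

\emph{Step 3: comparison of the two scales.} Equation \eqref{ray} gives $u_k(1)=O(\delta_k)$. By Euler's identity,
\[
\psi_{k,s}(1)=3\delta_kg(s)+O(\delta_k^2).
\]
So the constant sign is that of $g(s)$. For fixed $t\ge1$ we have $u_k(tr_k)=O(\tau_kr_k)$, and Lemma \ref{scale}(b) gives
\[
\frac{\psi_{k,s}(tr_k)}{\tau_kr_k^2}\ \longrightarrow\ \langle b,s\rangle+t\langle Ls,s\rangle .
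\]
Consequently,
\[
g(s)\big(\langle b,s\rangle+t\langle Ls,s\rangle\big)\ge0\qquad\text{for all }s\in\Sigma,\ t\ge1 .
\]
Let $t\to\infty$, and apply the result to both $s$ and $-s$. By \eqref{gsign}, we get $\langle Ls,s\rangle=0$ on $\Sigma$, hence $L=0$. It follows that $\langle b,s_I\rangle\le0$ for every $I\in\T$. By \eqref{balance}, these are all equalities, so $b=0$. This contradicts $(b,L)\neq(0,0)$.
\end{proof}

\begin{remark}
Proposition \ref{trivial} shows that there is no topological obstruction to removing the critical point of $f_\delta$. Theorem \ref{cubic} shows that no smooth deformation removes it. This answers Teissier's problem negatively in five variables.
\end{remark}

\subsection{The solution map on symmetric tensors}

\begin{theorem}
For all $m\ge3$ and $n\ge6$ there are a symmetric R$_0$-tensor $\A\in\R^{[m,n]}$ and a vector $a$ with the following properties.
\begin{description}
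\item[\rm(a)] $\TCP(\A,a)$ has a unique solution $\bar x$, which is strictly complementary.
\item[\rm(b)] On a neighborhood of $\bar x$, the function $\theta$ is a $C^2$ limit of smooth functions without stationary points in $\R^n_+$.
\item[\rm(c)] The restriction of $\Sol$ to pairs $(\B,b)$ with $\B$ symmetric is continuous at $(\A,a)$.
\end{description}
\end{theorem}

\begin{proof}
Let first $n=6$, and consider the simplex $\Delta=\{u\in V:u\ge-e\}$. Fix a small $\delta$. The orthogonal group of $V$ is transitive on spheres. By Proposition \ref{trivial}(a) and Sard's theorem with parameters, there is an orthogonal map $O$ such that $0$ is a regular value of $f(u)=f_\delta(Ou)$ on the relative interior of every proper face of $\Delta$.

Let $u\in\partial\Delta$ be stationary for $f$, that is, $\langle\nabla f(u),u'-u\rangle\ge0$ for all $u'\in\Delta$. Taking $u'=0$ gives $f(u)\le0$, and the choice of $O$ gives $f(u)\ne0$. These points form a compact set. So we can choose $\kappa>0$ such that $P=1+\kappa f$ is negative at all of them. The only stationary point of $P$ on $\Delta$ with $P\ge0$ is then $u=0$.

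Write $x=t(e+u)$ as before. Define the symmetric tensor $\A$ and the vector $a$ by
\[
\A x^m=t^mP(u)=t^m+\kappa t^{m-3}f(x-te),\qquad a=-e/6 .
\]
Then $\theta=t^mP(u)/m-t$. For $\mu\in\{0,1\}$, a nonzero $x\ge0$ solves $\TCP(\A,\mu a)$ exactly when $u$ is stationary for $P$ on $\Delta$ and $t^{m-1}P(u)=\mu$. Hence $\A$ is R$_0$ and $\Sol(\A,a)=\{e\}$. This proves (a). Replacing $f_\delta$ by the functions of Proposition \ref{trivial}(c) proves (b).

For (c), note that $\partial_t^2\theta>0$ at $e$. Solving $\partial_t\theta=0$ for $t$ reduces $\theta$ to $\ell(f(u))$, where
\[
\ell(y)=-\big(1-\tfrac1m\big)(1+\kappa y)^{-1/(m-1)}
\]
is a local diffeomorphism at $0$. For a nearby symmetric pair $(\B,b)$, perform the same elimination and compose with $\ell^{-1}$. The resulting function tends to $f$ in $C^3$ on a fixed small ball as $(\B,b)\to(\A,a)$. By Theorem \ref{cubic}, it has a critical point there, which yields a solution of $\TCP(\B,b)$. Together with Remark \ref{usc}, this proves (c).

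For $n>6$, add $\sum_{j>6}(x_j^m/m+x_j)$ to $\theta$. The new coordinates vanish at every solution, both for the vector $a$ and for the vector $0$. At $\bar x$ the new partial derivatives equal $1$. So Remark \ref{strict} reduces all the assertions to the case $n=6$.
\end{proof}

\section{Conclusions}

For an isolated, strictly complementary solution, a nonzero index is equivalent to stability under $C^1$-small perturbations. We have shown that it is not necessary for stability under $C^2$-small perturbations, nor for the lower semicontinuity of the solution map of tensor complementarity problems. Already in dimension five, the number of solutions that the index fails to predict is unbounded as the order grows. For symmetric tensors, a solution can be stable although it is topologically removable as a stationary point.

Our zeros have corank four, and in corank one the index decides stability. We have not settled coranks two and three, or Teissier's problem in three and four variables. It would also be of interest to know whether the zero of $G_{2,\delta}$ is $C^2$-stable for every $\delta<1/2$.

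\begin{thebibliography}{99}

\bibitem{An} Anker, D.: On removing isolated zeroes of vector fields by perturbation. Nonlinear Anal. 8 (1984)

\bibitem{CL} Coffman, A., Lebl, J.: Removing isolated zeroes by homotopy. Topol. Methods Nonlinear Anal. 54 (2019)

\bibitem{FP} Facchinei, F., Pang, J.-S.: Finite-Dimensional Variational Inequalities and Complementarity Problems. Springer, New York (2003)

\bibitem{G93} Gowda, M.S.: Applications of degree theory to linear complementarity problems. Math. Oper. Res. 18 (1993)

\bibitem{G16} Gowda, M.S.: Polynomial complementarity problems. arXiv:1609.05267

\bibitem{GZ} Gusein-Zade, S.M.: On the existence of deformations without critical points (the Teissier problem for functions of two variables). Funct. Anal. Appl. 31 (1997)

\bibitem{Ha} Ha, C.D.: Application of degree theory in stability of the complementarity problem. Math. Oper. Res. 12 (1987)

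\bibitem{Hieu} Hieu, V.T.: On the R$_0$-tensors and the solution map of tensor complementarity problems. arXiv:1807.00320

\bibitem{Hir} Hirsch, M.W.: Differential Topology. Springer, New York (1976)

\bibitem{Howe} Howe, R.: On a class of linear complementarity problems of variable degree. In: Homotopy Methods and Global Convergence. Plenum Press, New York (1983)

\bibitem{HQ} Huang, Z.H., Qi, L.: Formulating an $n$-person noncooperative game as a tensor complementarity problem. Comput. Optim. Appl. 66 (2017)

\bibitem{Mil} Milnor, J.: Lectures on the $h$-Cobordism Theorem. Princeton University Press, Princeton (1965)

\bibitem{ST} Simon, C.P., Titus, C.J.: Removing index-zero singularities with $C^1$ perturbations. In: Dynamical Systems, Warwick 1974. Lecture Notes in Math. 468. Springer, Berlin (1975)

\bibitem{SQ} Song, Y., Qi, L.: Properties of some classes of structured tensors. J. Optim. Theory Appl. 165 (2015)

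\end{thebibliography}

\end{document}
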